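# Bias cancellation and degree thresholds for confidence intervals based on adaptive ℓ₁-penalized estimators of the precision matrix

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* adaptive ℓ₁ penalty, precision matrix, de-sparsified estimator, confidence intervals, lower bounds.

In this paper we find the leading bias of de-sparsified ℓ₁-penalized estimators of a Gaussian precision matrix. Our model has an arbitrary graph of maximal degree $d$, independent random edge signs, unit diagonal and polynomial dimension. The edge magnitudes avoid a window around the tuning parameter and are at most $\theta$, with $\theta\sqrt d$ polynomially small. A detected edge with penalty $\Lambda_{ij}$ contributes $1/n-\Lambda_{ij}^2$ to the bias on the diagonal, so zero penalty on the true edges is not optimal.

With the usual tuning, the off-diagonal intervals are valid throughout the model. If all edges are well above the tuning parameter, the diagonal intervals based on SCAD are valid exactly when $d=o(\sqrt n)$. A residual penalty of $n^{-1/2}$ makes them valid whenever $\theta d=o(n^{1/4})$, which allows $d=o(n^{3/4}/\sqrt{\log n})$. No common deterministic residual penalty goes further on all graphs. Outside the model, we give an example in which no penalty matrix that avoids false edges gets past $d\asymp\sqrt n$.

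## 1. Introduction

Functional connectivity networks are often described by the precision matrix of the signals recorded in $p$ brain regions. Its off-diagonal elements measure direct connections, and its diagonal elements measure how well each region is predicted by the others. Comparing networks calls for confidence intervals for both, also at regions with many connections.

Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,\Sigma^*)$ rows, and put $\Theta^*=(\Sigma^*)^{-1}$ and $\hat\Sigma=X^TX/n$. For a symmetric non-negative matrix $\Lambda$ with zero diagonal, consider

$$\hat\Theta=\arg\min_{\Theta\succ0}\big[\operatorname{tr}(\Theta\hat\Sigma)-\log\det\Theta+\|\Lambda*\Theta\|_1\big],\tag{1.1}$$

where $*$ is the element-wise product. Confidence intervals are centered at the de-sparsified estimator $\hat T=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$ of Janková and van de Geer 2015.

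Avanesov, Polzehl, and Tabelow 2016 bound the non-normality of $\hat T$ by a quantity that increases with the largest penalty on a true edge. This suggests removing that penalty, as SCAD does. They also mention replacing zero weights by some $\epsilon>0$, but only to make the optimum exist. We call $\epsilon$ the *floor*. Even with no penalty on the true edges, their bound needs $d=o(\sqrt n/\log p)$.

The best degree condition we know for the de-sparsified graphical lasso is the same. It requires irrepresentability (Janková and van de Geer 2018, Theorem 5). Without irrepresentability, their Theorem 4 needs $s\sqrt d=o(\sqrt n/\log p)$, where $s$ is the total number of edges. The analysis of reweighted estimators by Sun et al. 2017 needs $n\gtrsim s\log p$. Over all sparse matrices with $p$ large enough, the order $\sqrt n/\log p$ cannot be improved by any method (Ren et al. 2015). In linear regression, larger sparsity is possible given information on the design (Javanmard and Montanari 2018; Bellec and Zhang 2022).

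We ask how far the choice of penalty alone can move this threshold. Fitting an edge biases the diagonal of $\hat T$ upwards, penalizing it biases the diagonal downwards, and the two effects can cancel. In our random-sign model, with all magnitudes a large constant multiple of $\sqrt{\log n/n}$, all intervals are valid in the following ranges.

| Estimator | Penalty on true edges | Range of degrees |
|---|---|---|
| graphical lasso | of order $\sqrt{\log n/n}$ | $d=o(\sqrt n/\log n)$ |
| SCAD | $0$ | $d=o(\sqrt n)$ |
| SCAD with floor | $n^{-1/2}$ | $d=o(n^{3/4}/\sqrt{\log n})$ |

The first two ranges are sharp on every graph. The third is sharp in order on a union of two cliques. Irrepresentability is not assumed, and $\hat\Sigma$ may be singular.

Several ingredients are borrowed. Subtracting $1/n$ from a squared coordinate is the classical correction for quadratic functionals (see Cai and Low 2005), and here the floor performs it implicitly. Random signs were used for the lasso by Candès and Plan 2009. We also use the primal-dual witness technique as in Ravikumar et al. 2011, and walk counting in the manner of Wigner 1955.

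Section 2 fixes the notation. Section 3 states the model, the inference results and two lower bounds. Section 4 contains the proofs, and Section 5 discusses the limitations.

## 2. Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the element-wise norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. Put $W=\hat\Sigma-\Sigma^*$ and $\ell=\log(np)$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

With $\Delta=\hat\Theta-\Theta^*$, the remainder of the de-sparsified estimator is

$$r:=\hat T-\Theta^*+\Theta^*W\Theta^*=-\Delta W\Theta^*-\Theta^*W\Delta-\Delta\hat\Sigma\Delta.\tag{2.1}$$

For a fixed $z>0$ the confidence intervals are

$$I_{ij}=\hat T_{ij}\pm z\hat\sigma_{ij}/\sqrt n,\qquad \hat\sigma_{ij}^2=\hat\Theta_{ii}\hat\Theta_{jj}+\hat\Theta_{ij}^2 .$$

A family of intervals is *valid* if their individual coverage probabilities tend to $2\Phi(z)-1$ uniformly.

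## 3. Main results

### 3.1. Random sign assumption

**Assumption 1.** *Fix $\gamma>0$. For each $n$ we are given a graph on $p\le n^{1/\gamma}$ nodes with maximal degree $d\ge1$, and numbers $\lambda,\theta$ with*

$$\lambda\ge3\sqrt{\ell/n},\qquad \theta\ge2\lambda,\qquad \theta\sqrt d\le n^{-\gamma}.$$

*Each edge has a deterministic magnitude $\mu_{ij}$ and is either strong, $2\lambda\le\mu_{ij}\le\theta$, or weak, $0<\mu_{ij}\le\lambda/4$. The precision matrix is $\Theta^*=I+A$. Here $A_{ij}=A_{ji}=\pm\mu_{ij}$ on the edges, with independent uniform signs, and $A_{ij}=0$ elsewhere.*

Probabilities refer to the signs and the sample jointly. Sign patterns for which $I+A$ is not positive definite count as failures. By Lemma 2 their proportion tends to zero.

A statement holds *for almost all signs* if it holds conditionally on the signs, uniformly over a set of patterns whose proportion tends to one.

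### 3.2. Bias for a general penalty matrix

**Theorem 1.** *Let Assumption 1 hold. Let $\Lambda$ be deterministic, with $\Lambda_{ij}\le\lambda$ on the strong edges and $\Lambda_{ij}\ge\lambda$ at all other off-diagonal positions. Define*

$$b_i=\sum_{j:\,ij\text{ strong}}\Big(\frac1n-\Lambda_{ij}^2\Big)-\sum_{j:\,ij\text{ weak}}\mu_{ij}^2,\qquad 
\nu=\max\Big\{n^{-1/2},\ \max_{\text{strong}}\Lambda_{ij},\ \max_{\text{weak}}\mu_{ij}\Big\}.$$

*With high probability, (1.1) has a unique solution, whose edges are exactly the strong edges. It satisfies $\max_{i\ne j}|\Delta_{ij}|\le7\lambda/4$ and $\|\hat\Theta-I\|=o(1)$, and*

$$\max_{i\ne j}|r_{ij}|\le C\nu^2\ell^2\sqrt d,\qquad 
\max_i|r_{ii}-b_i|\le C\nu^2\big(\ell^2\sqrt d+\theta^2d^2\big),\tag{3.1}$$

*where $C$ depends only on $\gamma$.*

Thus the bias depends on the sum of the squared penalties at a node, and its absolute value is not monotone in them.

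### 3.3. SCAD graphical lasso with a floor

#### 3.3.1. Definition

Fix $a>2$ and a deterministic $\epsilon\in[0,\lambda]$. Let $\hat\Theta^{(0)}$ solve (1.1) with all off-diagonal penalties equal to $\lambda$. Let $\hat\Theta^{(k)}$ solve (1.1) with $\Lambda_{ij}=\omega(|\hat\Theta^{(k-1)}_{ij}|)$ for $i\ne j$, where

$$\omega(x)=\min\Big\{\lambda,\frac{a\lambda-x}{a-1}\Big\}\quad(x<a\lambda),\qquad \omega(x)=\epsilon\quad(x\ge a\lambda).$$

For $\epsilon=0$ this is the algorithm of Fan, Feng, and Wu 2009.

#### 3.3.2. Inference result

**Corollary 1.** *Let Assumption 1 hold with $\lambda=O(\sqrt{\ell/n})$, and let all strong magnitudes be at least $(a+2)\lambda$. With high probability the iterates $\hat\Theta^{(k)}$, $k\ge1$, exist and coincide. For almost all signs the resulting intervals have the following properties.*

*(a) The off-diagonal intervals are valid for every choice of $\epsilon$.*

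*(b) If there are no weak edges, $\epsilon=n^{-1/2}$ and $\theta d=o(n^{1/4})$, then the diagonal intervals are valid.*

*(c) If there are no weak edges and $\liminf|n\epsilon^2-1|>0$, then the diagonal intervals are valid if and only if $\sqrt n\,d\,(n^{-1}+\epsilon^2)\to0$. If this quantity tends to infinity, the coverage at a node of degree $d$ tends to zero.*

The choice $\epsilon=\lambda$ returns the graphical lasso with high probability, so the corollary gives all three rows of the table.

**Remark 1.** Theorem 1 and Corollary 1 also hold for the *standardized* estimator, which is computed from the sample correlation matrix and transformed back. The proofs cover both versions. The standardized estimator is scale equivariant, so its coverage statements extend to $D\Theta^*D$ for every positive diagonal $D$.

### 3.4. Lower bounds

No other floor extends the range in Corollary 1(b) on all graphs.

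**Theorem 2.** *Assume the conditions of Corollary 1. Let the graph consist of two disjoint cliques of size $d+1$ with only strong edges, of magnitude $\theta$ in one clique and $\theta/2$ in the other. Suppose $\theta d/n^{1/4}\to\infty$. Then, for every deterministic sequence $\epsilon\in[0,\lambda]$ and almost all signs, some diagonal interval based on the estimator of Section 3.3.1 has coverage tending to zero.*

The cancellation also needs restrictions on $\Theta^*$ beyond irrepresentability. The next example has one large correlation and aligned signs. Let $H=\{1,2\}$ and let an observation $(x_1,\dots,x_{m+2})$ satisfy

$$\operatorname{Cov}(x_H)=\Sigma_H=\begin{pmatrix}1&-1/4\\-1/4&1\end{pmatrix},\qquad x_k=\theta(x_1+x_2)+e_k\quad(k\ge3).\tag{3.2}$$

The $e_k$ are independent standard normal variables, independent of $x_H$. The maximal degree is $m+1$.

**Theorem 3.** *In (3.2) let $m\to\infty$, $m\theta^2\to0$ and $4\sqrt{\ell/n}\le\theta\le n^{-1/4}$. The irrepresentability assumption of Avanesov, Polzehl, and Tabelow 2016 holds with $\alpha=1-4\theta-4\theta^2$. With high probability, simultaneously for all $\Lambda$ whose solution has no false edge,*

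$$\max_{i,j\in H}|r_{ij}|\ge\frac m{7n}.$$

*In particular, if $m/\sqrt n\to\infty$, then $\sqrt n\max_{i,j\in H}|\hat T_{ij}-\Theta^*_{ij}|\to\infty$ in probability, uniformly over these $\Lambda$.*

The penalty in Theorem 3 may depend on the data and on $\Theta^*$.

## 4. Proofs

The usual fixed-point argument in the element-wise norm needs $d\lesssim1/\lambda$, which is too restrictive here. We instead expand the estimator to an arbitrarily high fixed order and bound each term by counting walks. Convexity then controls the truncation error.

### 4.1. Moments of words

Put $\eta=\theta\sqrt d$. Then $\sqrt{d/n}\le\nu\sqrt d\le\eta\le n^{-\gamma}$ and $\ell=O(\log n)$. We can write

$$W=(\Sigma^*)^{1/2}G(\Sigma^*)^{1/2},\qquad G=\frac1n\sum_{t=1}^n\xi_t\xi_t^T-I,$$

with independent standard normal vectors $\xi_t$ that are independent of the signs.

Split $A=A_1+A_2$ into its strong and weak parts, and put $L=\Lambda*\operatorname{sign}(A_1)$. Let $S_+$ consist of the diagonal and the strong edges. The *masks* $[M]_+$ and $[M]_0$ set to zero the elements of $M$ outside $S_+$ and outside the diagonal, respectively.

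We call $A_1,A_2,L,G$ *letters*. The first three are *sign letters*, and the last three are *small*. Words are expressions built by the following rules.

- $I$ and the sign letters are *local words*, and so are products of local words.
- A *word* is a local word or an expression $M'GM''$ with $M',M''$ local.
- A mask applied to a word gives a local word.

A word with $k$ letters has *length* $k$. If $j$ of them are small, put $|M|=\theta^{k-j}\nu^jd^{k/2}$, so that $|M|\le\eta^k$. In this subsection constants depend only on $k$.

**Lemma 1.** *Let $M$ be a word of length $k\ge1$. Then $\mathsf EM_{ij}=0$ for $i\ne j$, and for all $i,j$*

$$|\mathsf EM_{ii}|\le C|M|,\qquad \operatorname{Var}M_{ij}\le C|M|^2/d .$$

*If $k$ is odd, then $|\mathsf EM_{ii}|\le C|M|\sqrt{d/n}$.*

*Proof.* Suppose $M$ has $h$ sign letters and $g$ letters $G$. Let $w$ be the product of the element-wise bounds, $\theta$ or $\nu$, of its sign letters. Then $w\,d^{h/2}(d/n)^{g/2}\le|M|$.

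*Walks.* Expand $M_{ij}$ as a sum over walks $i=i_0,\dots,i_k=j$, with one step for each letter. Each sign letter and each mask forces two positions to carry equal or adjacent nodes. By induction, these constraints connect all positions of a local word. In any word they therefore connect every position to $0$ or to $k$.

Fix which positions carry equal nodes, which can be done in at most $C$ ways, and let $v$ be the number of distinct nodes. At most $d^{\,v-|\{i,j\}|}$ walks have this pattern. The same bound holds for pairs of walks from $i$ to $j$.

Regard the steps as the edges of a connected multigraph on the $v$ nodes, with loops allowed. Call a set of steps *even* if every node has even degree in it. The even sets form a vector space over $\mathbb F_2$ of dimension

$$\#\{\text{steps}\}-v+1.\tag{4.1}$$

*Expectations.* The product of the sign letters has mean zero unless their steps can be split into pairs, each lying on a single edge.

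By the moment-cumulant formula, the mean of the product of the $G$ steps is a sum over partitions of these steps into blocks of size at least two. A block of size $t$ contributes $n^{1-t}$ times a bounded cumulant of products of standard normal variables. This cumulant vanishes unless the block is even, since changing the sign of one coordinate preserves the normal law.

So every non-zero contribution splits all steps into disjoint non-empty even sets. Such sets are linearly independent.

*The mean.* A walk from $i$ to $j\ne i$ is not even, so $\mathsf EM_{ij}=0$. Let $i=j$, and suppose there are $h/2$ pairs and $u\le g/2$ blocks. By (4.1), $v-1\le h/2+g-u$. The total contribution is at most

$$Cw\,d^{h/2}(d/n)^{g-u}\le C|M|.$$

If $k$ is odd, then either $h$ is odd and the mean vanishes, or $g$ is odd and $g-u\ge(g+1)/2$.

*The variance.* Take two walks. If they share no edge carrying sign letters in both, the expectation over the signs factorizes. In that case the partitions with no block meeting both walks cancel against the product of the means. If they share such an edge, the pairing can be chosen so that one pair meets both walks.

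It therefore suffices to bound the contributions with $h$ pairs and $u\le g$ blocks in which some pair or block meets both walks. Formula (4.1) gives $v-1\le h+2g-u$. If $i=j$, the first walk is a further even set. It is not a union of pairs and blocks, so the bound improves by one. In both cases

$$v-|\{i,j\}|\le h+2g-u-1 .$$

The contribution is at most $Cw^2d^{h-1}(d/n)^{2g-u}\le C|M|^2/d$. □

**Lemma 2.** *For each fixed word $M$ of length $k\ge1$, with high probability*

$$\|M-\mathsf EM\|_\infty\le C\ell^k|M|/\sqrt d,\qquad \|M\|_F\le p\,n^{-\gamma k/2}.$$

*If $M$ is local, then also $\|M\|\le n^{-\gamma k/2}$ with high probability.*

*Proof.* Each element is a polynomial of degree at most $2k$ in independent signs and normal variables. Lemma 4 with $q=3\ell$, Markov's inequality and a union bound give the first claim. The second follows from the first and Lemma 1.

If $M$ is local, then $(M^TM)^q$ is a local word for each fixed integer $q$. By Lemma 1,

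$$\mathsf E\|M\|^{4q}\le\mathsf E\|(M^TM)^q\|_F^2\le C_q\,p^2\eta^{4qk}.$$

Hence $\mathbb P\{\|M\|>n^{-\gamma k/2}\}\le C_q\,p^2n^{-2\gamma qk}$, which tends to zero for $q$ large enough. □

### 4.2. Existence and expansion of the restricted solution

Write $M\sim\sum_kM_k$ if two conditions hold:

- Each $M_k$ is a finite linear combination of words of length $k$, and the combination does not depend on $n$.
- For every $q$ and every sufficiently large fixed $K$, $\|M-\sum_{k\le K}M_k\|_F\le n^{-q}$ with high probability.

By Lemma 2 and $p\le n^{1/\gamma}$, such expansions can be added, masked, and multiplied by expansions in local words. If $M$ has an expansion in local words with $M_0=0$, then $\|M\|=O(n^{-\gamma/2})$ with high probability. The binomial series then gives an expansion of any fixed real power of $I+M$. In particular, $\Sigma^*$, $(\Sigma^*)^{1/2}$, $W$ and $\hat\Sigma$ have expansions.

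Put $V=I$ for the estimator (1.1), and $V=[\hat\Sigma]_0^{1/2}$ for the standardized estimator. In both cases the effective penalty matrix is $V\Lambda V$, and $\|V-I\|=o(1)$ with high probability. Define

$$\Xi=[\hat\Sigma]_++VLV\sim I+\sum_{k\ge1}\Xi_k .$$

The $\Xi_k$ consist of local words, and $\Xi_1=-A_1+[G]_++L$. Define recursively

$$P_k=\sum_{t\ge2}(-1)^t\sum_{\substack{k_1+\dots+k_t=k\\ k_1,\dots,k_t\ge1}}\Theta_{k_1}\cdots\Theta_{k_t},\qquad \Theta_k=[P_k]_+-\Xi_k,\qquad U_k=P_k-\Theta_k.\tag{4.2}$$

Each $\Theta_k$ is symmetric, is supported on $S_+$ and consists of local words. The series $I+\sum U_k$ is the formal inverse of $I+\sum\Theta_k$, and $[U_k]_+=\Xi_k$.

**Lemma 3.** *With high probability, $f(\Theta)=\operatorname{tr}(\Theta\Xi)-\log\det\Theta$ has a unique minimizer $\tilde\Theta$ among the positive definite matrices supported on $S_+$. Moreover, $\tilde\Theta\sim I+\sum\Theta_k$ and $\tilde\Theta^{-1}\sim I+\sum U_k$.*

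*Proof.* Fix $q>0$ and put $\Theta^K=I+\sum_{k\le K}\Theta_k$. By Lemma 2 and the Neumann series, with high probability $\|\Theta^K-I\|=o(1)$ and

$$\Big\|(\Theta^K)^{-1}-I-\sum_{k\le K}U_k\Big\|=O\big(n^{-\gamma(K+1)/2}\big).$$

The gradient of $f$ at $\Theta^K$ is $\Xi-[(\Theta^K)^{-1}]_+$. For $K$ large enough its Frobenius norm is therefore at most $n^{-q}$.

On the Frobenius ball of radius $1/2$ around $\Theta^K$, all eigenvalues lie in $(0,2)$, so the Hessian of $f$ is at least $1/4$. Hence $f>f(\Theta^K)$ on the sphere of radius $9n^{-q}$. By strict convexity, $f$ has a unique minimizer, and it lies inside this sphere. As $q$ is arbitrary, this proves the first expansion. The second follows by inversion. □

### 4.3. Proof of the inference results

*Proof of Theorem 1.* Put $\Delta=\tilde\Theta-\Theta^*$ and $E=\tilde\Theta^{-1}-\hat\Sigma$.

If all small letters are set to zero, then (4.2) is solved by $\Theta_1=A_1$ and $\Theta_k=0$ for $k\ge2$. So the words without a small letter sum to zero in each coefficient of $\Delta$ and of $E$, and we discard them. The first coefficients are

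$$\Delta_1=-[G]_+-L-A_2,\qquad E_1=L+A_2-(G-[G]_+).$$

By Lemmas 1 and 2, the off-diagonal elements of $\Delta_k$ and $E_k$ are uniformly $O(\ell^k\nu\eta^{k-1})$ with high probability. For $k\ge2$ this is $o(\lambda)$.

A product of two independent standard normal variables has moment generating function $(1-t^2)^{-1/2}$. Chernoff's bound gives $\max_{i\ne j}|G_{ij}|\le2\sqrt{\ell/n}\le2\lambda/3$ with high probability. Consequently

$$\max_{i\ne j}|\Delta_{ij}|\le\big(\tfrac53+o(1)\big)\lambda,\qquad \max_{(i,j)\notin S_+}|E_{ij}|\le\big(\tfrac{11}{12}+o(1)\big)\lambda .$$

The first bound shows that $\tilde\Theta$ has the signs of $A_1$ on the strong edges. Also $[E]_+=VLV$ by stationarity. Together with the second bound, these are the optimality conditions for (1.1) with penalty $V\Lambda V$. The objective is strictly convex, so $\hat\Theta=\tilde\Theta$ is its unique minimizer. The claim $\|\hat\Theta-I\|=o(1)$ follows from Lemma 3.

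By (2.1), $r\sim\sum_{k\ge2}r_k$, and every word $M$ in $r_k$ has at least two small letters. Thus $|M|\le\nu^2d\,\eta^{k-2}$. Choose $K\ge4$ so that the truncation error is at most $n^{-2}$. Lemma 2 gives, with high probability,

$$\|r-\bar r\|_\infty\le C\nu^2\ell^2\sqrt d,\qquad \bar r:=\sum_{k=2}^K\mathsf Er_k.\tag{4.3}$$

By Lemma 1 the matrix $\bar r$ is diagonal. Its terms with $k\ge3$ are $O(\nu^2d\eta^2)=O(\nu^2\theta^2d^2)$. For $k=3$ this uses the bound for odd length and $\sqrt{d/n}\le\eta$.

It remains to compute the mean of $r_2=-\Delta_1G-G\Delta_1-\Delta_1^2$. If node $i$ has $d_i$ strong edges, then

$$\mathsf E([G]_+G)_{ii}=\mathsf E([G]_+^2)_{ii}=(d_i+2)/n .$$

The matrices $L$ and $A_2$ have disjoint supports and are independent of $G$. Hence $\mathsf E(r_2)_{ii}=b_i+2/n$, which proves (3.1). □

*Proof of Corollary 1.* Apply Theorem 1 with the constant penalty $\lambda$. With high probability $|\hat\Theta^{(0)}_{ij}|\ge(a+\frac14)\lambda$ on the strong edges, and the other off-diagonal elements vanish. The next penalty is therefore $\epsilon$ on the strong edges and $\lambda$ elsewhere. Theorem 1 applies to this deterministic matrix and shows that $\hat\Theta^{(1)}$ reproduces it. Since $\|V-I\|=o(1)$, the same holds after standardization.

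By Markov's inequality, these events have conditional probability tending to one for almost all signs. Given the signs, $(\Theta^*W\Theta^*)_{ij}$ is an average of $n$ independent centered variables with bounded third moments and variance

$$\sigma_{ij}^2=\Theta^*_{ii}\Theta^*_{jj}+(\Theta^*_{ij})^2\in[1,2].$$

It is uniformly asymptotically normal by the Berry–Esseen inequality. Also $\hat\sigma_{ij}/\sigma_{ij}\to1$ uniformly in probability.

We have $\sqrt n\,\nu^2\ell^2\sqrt d=O(\ell^3n^{-\gamma})\to0$, which proves (a). In (b), $b_i=0$ and $\sqrt n\,\nu^2\theta^2d^2=\theta^2d^2/\sqrt n\to0$.

In (c), $|b_i|\asymp d_i\nu^2$, whereas $\nu^2\theta^2d^2=o(d\nu^2)$. So the standardized shifts all vanish if $\sqrt n\,d\nu^2\to0$. Otherwise, along a subsequence, the shift at a node of degree $d$ has exact order $\sqrt n\,d\nu^2$ and stays away from zero. A non-zero shift strictly lowers the normal probability of a symmetric interval, and a diverging shift sends it to zero. □

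### 4.4. Proof of the lower bounds

*Proof of Theorem 2.* Take a node $i$ in the first clique and a node $j$ in the second. By (4.3) it suffices to show that $\sqrt n\max(|\bar r_{ii}|,|\bar r_{jj}|)\to\infty$, and we may argue along subsequences.

We have $d/\sqrt n=\theta^2d^2/(\eta^2\sqrt n)\to\infty$. If $n\epsilon^2$ stays away from one, the argument for Corollary 1(c) applies. So let $n\epsilon^2\to1$, in which case $\nu=o(\theta)$. We compare $\bar r_{ii}$ and $\bar r_{jj}$ term by term.

The terms of length two are equal. A word of length three has non-zero mean only if all its letters are $G$, so these terms are equal too. Words of length at least five contribute $o(\theta^2d^2/n)$, as do words of length four with at least three small letters.

There remain the words with two letters $A_1$ and two small letters. Within a clique of magnitude $\mu$ and sign matrix $Z$ we have $A_1=\mu Z$, $L=\epsilon Z$ and $\tilde\Theta=(\hat\Sigma+L)^{-1}$. There are three cases.

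- *Small letters $G,G$.* The part of $r$ that is quadratic in $G$ and free of $L$ is $(\Theta^*)^{1/2}G^2(\Theta^*)^{1/2}$. Its mean given the signs is $(d+2)\Theta^*/n$, which has no term quadratic in $A_1$.
- *Small letters $G,L$.* These words have mean zero.
- *Small letters $L,L$.* The part of $r$ that is quadratic in $L$ and free of $G$ is $-\Theta^*L\Theta^*L\Theta^*$. Its term quadratic in $A_1$ is $-3\epsilon^2\mu^2Z^4$, and $\mathsf E(Z^4)_{ii}=2d^2-d$.

Therefore

$$\bar r_{ii}-\bar r_{jj}=-\big(\tfrac92+o(1)\big)\theta^2d^2/n,$$

which is of larger order than $n^{-1/2}$. □

*Proof of Theorem 3.* Let $S$ be the support of $\Theta^*$ and $\Gamma^*=\Sigma^*\otimes\Sigma^*$. Irrepresentability requires $\|\Gamma^*_{eS}(\Gamma^*_{SS})^{-1}\|_1\le1-\alpha$ for every non-edge $e=(k,l)$.

This row is the gradient of $\Sigma_{kl}$ as a function of $\Sigma_S$, over matrices whose inverse is supported on $S$. That function is $\Sigma_{kH}\Sigma_{HH}^{-1}\Sigma_{Hl}$. Its gradient has $\ell_1$ norm $4\theta+4\theta^2$, which proves the first claim.

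*Step 1: the sample.* Put $\delta=\sqrt{m/n}$, which tends to zero, and $N=\{3,\dots,m+2\}$. Write the least squares decomposition $X_N=X_H\hat B^T+R$, where $\hat B$ has rows $\hat\beta_k^T$, and put $Q=R^TR/n$.

Chernoff bounds and Lemma 5 show that, with high probability and uniformly in $k\in N$:

- $\hat\Sigma_{HH}=\Sigma_H+o(1)$ and $\|Q-I\|=O(\delta)$;
- both elements of $\hat\Sigma_{Hk}$ are positive and $O(\theta)$, since their means are $3\theta/4$;
- $\hat\Sigma_{kk}=1+O(\theta^2+\sqrt{\ell/n})$.

In particular $\|\hat B\|_F=O(\theta\sqrt m)=o(1)$.

The matrix $Y=X\Theta^*_{\cdot H}$ is independent of $X_N$. If $\Pi$ is the projection onto the columns of $X_N$, then

$$(\hat\Sigma^{-1})_{HH}=\Theta^*_{HH}\big(Y^T(I-\Pi)Y/n\big)^{-1}\Theta^*_{HH}.$$

Here $Y^TY/n=\Theta^*_{HH}+(\Theta^*W\Theta^*)_{HH}$ and $Y^T\Pi Y/n=\delta^2\Theta^*_{HH}+O_P(\sqrt m/n)$. Expanding the inverse and using $\Theta^*_{HH}\to\Sigma_H^{-1}$ gives, with high probability,

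$$(\hat\Sigma^{-1}-\Theta^*+\Theta^*W\Theta^*)_{HH}=\delta^2\Sigma_H^{-1}+o(\delta^2).\tag{4.4}$$

The rest of the proof is deterministic on these events and uniform in $\Lambda$.

*Step 2: an identity.* Let $\hat\Theta$ be a solution without false edges, so that $\hat\Theta_{NN}$ is diagonal. Put $\Omega=\hat\Theta^{-1}$ and $E=\Omega-\hat\Sigma$. Optimality gives $E_{ii}=0$ and $E_{ij}\hat\Theta_{ij}\ge0$.

Let $\Psi=-\hat\Theta_{NH}$, $\tau_k=1/\hat\Theta_{kk}$ and $B=\operatorname{diag}(\tau)\Psi$, with rows $\beta_k^T$. Block inversion gives

$$\hat\Theta_{HH}=\Omega_{HH}^{-1}+B^T\Psi,\qquad \Omega_{Hk}=\Omega_{HH}\beta_k,\qquad \hat\Sigma_{kk}=\tau_k+\beta_k^T\Omega_{HH}\beta_k .$$

With $F=\Omega_{HH}^{-1}-\hat\Sigma_{HH}^{-1}-(\hat B-B)^T\Psi$ we have $X\hat\Theta_{\cdot H}=X_H(\hat\Sigma_{HH}^{-1}+F)-R\Psi$. Also $(\hat\Sigma^{-1})_{HH}=\hat\Sigma_{HH}^{-1}+\hat B^TQ^{-1}\hat B$. Completing the square yields

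$$\hat T_{HH}=(\hat\Sigma^{-1})_{HH}-D,\qquad D=(\Psi-Q^{-1}\hat B)^TQ(\Psi-Q^{-1}\hat B)+F^T\hat\Sigma_{HH}F.\tag{4.5}$$

*Step 3: approximating $D$.* We may assume $\|r_{HH}\|_\infty\le\delta^2$. Then (4.4) and (4.5) give $\|\Psi-\hat B\|_F=O(\delta)$ and $\|F\|=O(\delta)$.

Since $\tau_k\le\hat\Sigma_{kk}\le2$, both $\|\Psi\|_F$ and $\|B\|_F$ are $o(1)$. Thus $\Omega_{HH}\to\Sigma_H$ and $\hat\Theta_{HH}\to\Sigma_H^{-1}$. In particular $\Omega_{12}<0$ and $\hat\Theta_{12}>0$, so $E_{12}\ge0$.

The sign conditions give $\beta_k^T\Omega_{HH}\beta_k\le\beta_k^T\hat\Sigma_{Hk}$. Hence $\beta_k=O(\theta)$ and $\tau_k=1+O(\theta^2+\sqrt{\ell/n})$. As $\theta\le n^{-1/4}$, this implies $\|\Psi-B\|_F=o(\delta)$. It follows that, in Frobenius norm,

$$\Psi-Q^{-1}\hat B=B-\hat B+o(\delta),\qquad F=-\Sigma_H^{-1}E_{HH}\Sigma_H^{-1}+o(\delta).$$

Put $u_k=\hat\Sigma_{HH}(\hat\beta_k-\beta_k)=E_{HH}\beta_k-E_{Hk}$. Then

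$$\Sigma_HD\Sigma_H=\sum_ku_ku_k^T+E_{HH}\Sigma_H^{-1}E_{HH}+o(\delta^2).\tag{4.6}$$

*Step 4: signs.* Suppose the negative part $y=(-\beta_k)_+$ is non-zero. The sign conditions give $y^T\Omega_{HH}\beta_k\ge y^T\hat\Sigma_{Hk}>0$. But $\Omega_{12}<0$ gives $y^T\Omega_{HH}\beta_k\le-y^T\Omega_{HH}y<0$. Hence $\beta_k\ge0$.

If $\beta_{k1}>0$, then $E_{1k}\le0$ and $u_{k1}=E_{12}\beta_{k2}-E_{1k}\ge0$. If $\beta_{k1}=0$, then $u_{k1}=\hat\Sigma_{1k}-\hat\Sigma_{12}\beta_{k2}>0$. In the same way $u_{k2}\ge0$.

The elements of $\Sigma_H^{-1}$ are positive, so both main terms in (4.6) have non-negative elements. Combining (4.4)–(4.6),

$$(\Sigma_H\,r_{HH}\,\Sigma_H)_{12}\le-\delta^2/4+o(\delta^2).$$

The rows of $\Sigma_H$ have $\ell_1$ norm $5/4$. Hence $\|r_{HH}\|_\infty\ge(4/25-o(1))\delta^2\ge m/(7n)$ for large $n$. The last claim of the theorem follows because $(\Theta^*W\Theta^*)_{HH}=O_P(n^{-1/2})$. □

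## 5. Discussion

In the setting of Corollary 1 without weak edges, removing the penalty from the true edges gains exactly a logarithmic factor in the admissible degree. Keeping a penalty of $n^{-1/2}$ can gain a power of $n$. Once $d$ is of order $\sqrt n$ or larger, every deterministic floor that gives valid intervals must satisfy $\sqrt n\,\epsilon\to1$. In this model the floor is not needed for existence, and its choice affects only the diagonal intervals.

The positive results allow any graph and unbounded row sums of $\Theta^*$. They do require Gaussian data, typical signs, a gap in the magnitudes and $\theta\sqrt d\le n^{-\gamma}$. The last condition makes $\Theta^*$ close to the identity in spectral norm. We have not determined whether the gap can be removed, or whether edge-dependent floors can pass the limit in Theorem 2.

Theorems 2 and 3 concern the estimator $\hat T$ and are not minimax bounds. When the graph can be recovered, separate regressions on the recovered neighborhoods provide other intervals, to which these bounds do not apply.

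## Appendix A. Hypercontractivity

**Lemma 4** (Bonami and Nelson; see O'Donnell 2014, Chapters 9 and 11). *Let $f$ be a polynomial of degree at most $k$ in independent uniform signs and standard normal variables. Then $(\mathsf E|f|^q)^{1/q}\le(q-1)^{k/2}(\mathsf Ef^2)^{1/2}$ for all $q\ge2$.*

## Appendix B. Singular values of a Gaussian matrix

**Lemma 5** (Davidson and Szarek 2001, Theorem II.13). *Let $m\le n$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times m$ matrix with independent standard normal elements lie within $\sqrt m+t$ of $\sqrt n$.*

## References

Avanesov, V., J. Polzehl, and K. Tabelow (2016). "Consistency results and confidence intervals for adaptive ℓ₁-penalized estimators of the high-dimensional sparse precision matrix". WIAS Preprint 2229.

Bellec, P. C. and C.-H. Zhang (2022). "De-biasing the lasso with degrees-of-freedom adjustment". *Bernoulli* 28, pp. 713–743.

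Cai, T. T. and M. G. Low (2005). "Nonquadratic estimators of a quadratic functional". *Ann. Statist.* 33, pp. 2930–2956.

Candès, E. J. and Y. Plan (2009). "Near-ideal model selection by ℓ₁ minimization". *Ann. Statist.* 37, pp. 2145–2177.

Davidson, K. R. and S. J. Szarek (2001). "Local operator theory, random matrices and Banach spaces". *Handbook of the Geometry of Banach Spaces*, Vol. I, pp. 317–366.

Fan, J., Y. Feng, and Y. Wu (2009). "Network exploration via the adaptive LASSO and SCAD penalties". *Ann. Appl. Stat.* 3, pp. 521–541.

Janková, J. and S. van de Geer (2015). "Confidence intervals for high-dimensional inverse covariance estimation". *Electron. J. Statist.* 9, pp. 1205–1229.

Janková, J. and S. van de Geer (2018). "Inference in high-dimensional graphical models". arXiv:1801.08512.

Javanmard, A. and A. Montanari (2018). "Debiasing the lasso: Optimal sample size for Gaussian designs". *Ann. Statist.* 46, pp. 2593–2622.

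O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). "High-dimensional covariance estimation by minimizing ℓ₁-penalized log-determinant divergence". *Electron. J. Statist.* 5, pp. 935–980.

Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). "Asymptotic normality and optimalities in estimation of large Gaussian graphical models". *Ann. Statist.* 43, pp. 991–1026.

Sun, Q., K. M. Tan, H. Liu, and T. Zhang (2017). "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models". arXiv:1706.01158.

Wigner, E. P. (1955). "Characteristic vectors of bordered matrices with infinite dimensions". *Ann. of Math.* 62, pp. 548–564.
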